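# Tightness of Decomposition Bounds for Marginal MAP and Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition bounds give convex, any-time upper bounds for MAP, the partition function and marginal MAP. Their accuracy is well understood for MAP, but few guarantees are known once variables are summed. We show that summation adds no gap. Every guarantee of the basic MAP linear program that allows arbitrary unary factors carries over to every power sum task, up to an error of $\varepsilon$ times the size of the model. The regions needed have a size that depends only on $\varepsilon$, the number of states and the arity. It does not depend on the graph, the temperature or the elimination order. Conversely, regions of bounded size achieve no such guarantee that the linear program lacks. It follows that the bounds are asymptotically exact for all attractive models, and that they determine the power sums of a Potts model up to a factor of two in its couplings.

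## 1 Introduction

A graphical model describes a joint distribution through many small factors, and inference asks for a global quantity of that distribution. MAP inference maximizes over the variables. Sum-inference adds over them to obtain the partition function. Marginal MAP sums over some variables and maximizes over the rest. Each task is hard in general, so tractable upper bounds are used in their place, both as estimates and as heuristics for search.

Ping, Liu and Ihler [14] gave one family of bounds for all three tasks. It splits the model into small regions, shares the weight of each variable among them by Hölder's inequality, and shifts costs between them. The resulting bound is convex and valid at every iterate. How close does it come to the truth? For MAP, it is exact on attractive models and within a factor of two on Potts models, whatever the graph. With summation, small regions are inexact even for attractive models. To our knowledge, it was open whether larger regions of bounded size close this gap on sparse graphs at low temperature.

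In this work, we determine the worst-case accuracy of these bounds for every family of factors that is used with arbitrary unary terms. The result has five parts. (1) *Transfer*: each guarantee of the MAP linear program holds for all power sums, up to a small additive error. (2) *Generality*: no assumption on degrees, density or decay of correlations is needed. (3) *Converse*: regions of bounded size achieve nothing more. (4) *Tightness*: the bounds converge to the true value uniformly over attractive models. (5) *Decoding*: for those models, thresholding the singleton beliefs gives a near-optimal marginal MAP configuration.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the main theorems, Section 5 applies them, and Section 6 concludes. All proofs are in the supplement.

## 2 Background

Let $V=\{1,\dots,n\}$ index variables with values in a set $\mathcal X$ of $d\ge2$ states. A model is a function
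$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{\alpha\in\mathcal F}\theta_\alpha(x_\alpha),\qquad 2\le|\alpha|\le r,$$
whose factors take finite real values. Several factors may share a scope. For $C\subseteq V$ we write $C_{<j}=\{i\in C:i<j\}$, and similarly $C_{\le j}$ and $C_{>j}$. Logarithms are natural.

**Power sums.** Fix weights $\tau_i\ge0$. Eliminating $x_i$ replaces a function $f$ by $\tau_i\log\sum_{x_i}e^{f/\tau_i}$, or by $\max_{x_i}f$ if $\tau_i=0$. The weighted log partition function $\Phi_\tau(\theta)$ results from eliminating $x_n$ first and $x_1$ last; this reverses the numbering in [14]. Gibbs' variational principle, applied one variable at a time, gives the known dual form [13, 14]
$$\Phi_\tau(\theta)=\max_\mu\Big\{\mathbb E_\mu\theta+\sum_i\tau_iH_\mu(x_i\mid x_{1:i-1})\Big\},\tag{1}$$
where $\mu$ ranges over distributions on $\mathcal X^n$.

The choice $\tau\equiv0$ is MAP and $\tau\equiv1$ is $\log Z$. Weight $0$ on an initial segment $B$ and weight $1$ on its complement $A$ gives marginal MAP,
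$$\max_{x_B}Q(x_B),\qquad Q(x_B)=\log\sum_{x_A}e^{\theta(x)}.$$

We measure errors against the *size*
$$W=\sum_i\tau_i+\sum_{\alpha\in\mathcal F}\|\theta_\alpha\|,\qquad \|\theta_\alpha\|=\max\theta_\alpha-\min\theta_\alpha .$$
Unary factors do not contribute to $W$.

**The MAP linear program.** Let $\mathrm{LP}(\theta)$ be the maximum of $\sum_i\langle\theta_i,q_i\rangle+\sum_\alpha\langle\theta_\alpha,q_\alpha\rangle$ over distributions $q_i,q_\alpha$ such that $q_\alpha$ has marginal $q_i$ for each $i\in\alpha$. This is the optimal value of dual decomposition for MAP [20].

**The level-$k$ bound.** For $k\ge r$, we take the bound of [14] with every nonempty set of at most $k$ variables as a region. Let $\vartheta_R$ be the sum of the factors with scope $R$. Choose cost-shifting functions $\delta_S^R(x_S)$ for regions $S\subsetneq R$, and weights $w_i^R\ge0$ with $\sum_{R\ni i}w_i^R=\tau_i$. Define
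$$U_k(\theta)=\inf_{\delta,w}\ \sum_R\Phi_{w^R}\Big(\vartheta_R+\sum_{R'\supsetneq R}\delta_R^{R'}-\sum_{S\subsetneq R}\delta_S^R\Big),\tag{2}$$
where each term is a power sum over $x_R$ in the global order.

Let $\mathbb L_k$ be the set of beliefs $b=(b_R)$ in which each $b_R$ is a distribution and $b_S$ is a marginal of $b_R$ whenever $S\subseteq R$. The following is the region version of [14, Theorem 4.2].

**Proposition 2.1.** *We have $\Phi_\tau(\theta)\le U_k(\theta)=\max_{b\in\mathbb L_k}\mathrm{Val}(b)$, where*
$$\mathrm{Val}(b)=\langle\theta,b\rangle+\sum_i\tau_i\min_{R\ni i}H_{b_R}(x_i\mid x_{R_{<i}}).$$

For fixed $k$ and $d$, this is a concave maximization of polynomial size.

## 3 Related Work

Upper bounds built from conditional entropies include tree-reweighted bounds [22], conditional entropy decompositions [5], weighted mini-buckets [13] and the Markov entropy decomposition [15]. The guarantees we know for such convex relaxations are of two kinds.

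The first kind gives a small error under a restriction on the model. Risteski [17] treats dense Ising models and those of low threshold rank. Jain, Koehler and Risteski [7] treat the mean-field regime. Scalet et al. [18] assume that effective interactions decay. None of these covers general bounded-degree graphs at low temperature.

The second kind gives a coarse ratio. Cosson and Shah [3] bound the ratio of the tree-reweighted approximation in terms of the graph. Li and Risteski [11] obtain a factor of 50 for $\log Z$ in ferromagnetic Ising models. They ask for the best worst-case guarantee, and suggest that guarantees for optimization should extend to positive temperature in many other families. Theorem 4.3 proves this for the basic linear program, without loss in the constant.

Our proof passes through the sequential Gumbel identity of Hazan and Jaakkola [6]. Liu and Yin [12] recently relaxed that identity to a concave program for binary log-supermodular models. They obtained randomized additive estimates of $\log Z$ and a subexponential approximation scheme for $Z$. For those models, $\mathrm{LP}(\theta^\sharp)$ below is a discretized form of their program, and we claim no faster algorithm for $Z$. What is new here is a way to turn beliefs that are only *locally* consistent into a feasible point of such a program, for any factors and weights.

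That step uses a telescoping entropy argument, as in correlation rounding [1]. Its aim, extracting independent noise that carries nearly all the entropy, is borrowed from Sinai's factor theorem and its extension by Seward [19]. Our converse adapts known Sherali–Adams lower bounds [2, 4] and a smoothing step of [16].

## 4 The Gap of the Decomposition Bound

In this section, we write a power sum as a MAP problem on a larger model with the same factors. We then show that the gap of $U_k$ is at most the gap of the linear program on that model, plus a small error.

### 4.1 Unfolding a Power Sum

Entropy can be represented by random unary terms. We use a finite version of the Gumbel representation.

**Lemma 4.1.** *For $0<\eta\le1$ there is a finitely supported law $G$ on functions $\gamma:\mathcal X\to\mathbb R$, with all values in an interval of length $M=4d/\eta$, such that every distribution $p$ on $\mathcal X$ satisfies*
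$$H(p)-\eta\le\max\mathbb E\,\gamma(x)\le H(p).$$
*The maximum is over couplings of $x\sim p$ and $\gamma\sim G$.*

Let $\gamma_1,\dots,\gamma_n$ be independent. The law $G_i$ of $\gamma_i$ is $G$ if $\tau_i>0$, and the point mass at zero otherwise. The *unfolded model* has one variable $X_i(\gamma_{1:i})\in\mathcal X$ for each $i$ and each value of $\gamma_{1:i}$. Its objective is
$$\theta^\sharp(X)=\mathbb E_\gamma\Big[\theta(x)+\sum_i\tau_i\gamma_i(x_i)\Big],\qquad x_i=X_i(\gamma_{1:i}).$$
Its non-unary factors are nonnegative multiples of the $\theta_\alpha$, one for each value of $\gamma$.

A feasible point of $\mathrm{LP}(\theta^\sharp)$ consists of distributions $q_i(\cdot\mid\gamma_{1:i})$ and distributions $q_\alpha(\cdot\mid\gamma)$ having them as marginals. Its value is
$$\mathbb E_\gamma\Big[\sum_i\langle\theta_i+\tau_i\gamma_i,q_i\rangle+\sum_\alpha\langle\theta_\alpha,q_\alpha\rangle\Big].\tag{3}$$
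The unfolded model is exponentially large and is used only in the analysis.

**Theorem 4.2.** *Let $0<\varepsilon\le1$ and unfold with $\eta=\varepsilon/3$. There is a level*
$$k_0=\exp\exp\big(O(\varepsilon^{-2}r^2\log r\log d)\big)$$
*such that for all $k\ge k_0$, all models and all weights,*
$$\max\theta^\sharp\ \le\ \Phi_\tau(\theta)\ \le\ U_k(\theta)\ \le\ \mathrm{LP}(\theta^\sharp)+\varepsilon W.\tag{4}$$
*More precisely, each $b\in\mathbb L_k$ yields a feasible point $q$ with value at least $\mathrm{Val}(b)-\varepsilon W$ and with $\mathbb E_\gamma q_i=b_i$ for all $i$.*

The proof is in Section B of the supplement. The last inequality in (4) is the main one. The difficulty is that $b$ need not come from any joint distribution. We attach to each $x_i$ a noise term that accounts for its conditional entropy, and show that these terms look independent on small sets. They can then be replaced by independent noise, which does have a joint distribution. The beliefs conditioned on this noise nearly solve the linear program.

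The proof consults $b$ only on connected sets. On a graph of bounded degree, $O(n)$ regions therefore suffice for fixed $\varepsilon$, $d$ and $r$.

### 4.2 Transferring MAP Guarantees

A rounding guarantee compares the linear program for one model with the optimum of another, such as the same model with weaker penalties. To cover both exact and approximate guarantees, let $\Gamma$ be any set of pairs $(\phi,\phi')$ of factors, where the two members of a pair have the same arity, between $2$ and $r$. A *$\Gamma$-instance* is a pair of models
$$\theta=\sum_i\theta_i(x_i)+\sum_\alpha c_\alpha\phi_\alpha(x_\alpha),\qquad
\theta'=\sum_i\theta_i(x_i)+\sum_\alpha c_\alpha\phi'_\alpha(x_\alpha),$$
with $(\phi_\alpha,\phi'_\alpha)\in\Gamma$, $c_\alpha\ge0$ and arbitrary shared unary factors. Call $\Gamma$ *roundable* if $\mathrm{LP}(\theta)\le\max\theta'$ for every $\Gamma$-instance. This is a property of MAP alone. Below, $W$ is the size of $\theta$.

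**Theorem 4.3.** *(1) If $\Gamma$ is roundable and $k\ge k_0$, then every $\Gamma$-instance satisfies*
$$U_k(\theta)\le\Phi_\tau(\theta')+\varepsilon W$$
*for all weights and all elimination orders.*

*(2) If $\Gamma$ is not roundable, there is $\varepsilon_0>0$ such that for every $k\ge r$, some $\Gamma$-instance satisfies*
$$U_k(\theta)>\Phi_\tau(\theta')+\varepsilon_0W$$
*for all $\tau\in[0,1]^n$ and all elimination orders.*

Section C gives the proof. Thus MAP, summation and marginal MAP admit exactly the same guarantees of this form, and the basic linear program decides which they are.

## 5 Consequences for Common Models

### 5.1 Attractive Models

Let $\mathcal X$ be totally ordered. A model is *attractive* if each factor is supermodular, meaning $\theta_\alpha(x\wedge y)+\theta_\alpha(x\vee y)\ge\theta_\alpha(x)+\theta_\alpha(y)$. For $s\in(0,1)$, let $\hat x_i(s)$ be the least state $a$ with $b_i(x_i\le a)\ge s$.

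**Corollary 5.1.** *For every attractive model, all weights and all $k\ge k_0$,*
$$\Phi_\tau(\theta)\le U_k(\theta)\le\Phi_\tau(\theta)+\varepsilon W.$$
*For marginal MAP, if $b$ maximizes $\mathrm{Val}$ and $s$ is uniform, then*
$$\mathbb E_s\,Q(\hat x_B(s))\ge\max Q-\varepsilon W.$$

The proof is in Section D. For a ferromagnetic Ising model on $\{\pm1\}^n$ with couplings $J_{ij}$ and arbitrary fields, $\log Z$ is at least $n\log2$ and at least $\sum J_{ij}$. Hence $W\le4\log Z$ and $U_k\le(1+4\varepsilon)\log Z$, compared with the factor of 50 in [11].

The corollary also says something about the distribution $p\propto e^\theta$ itself. Take $\tau\equiv1$ and evaluate $\mathrm{Val}$ at the marginals of $p$. The result is $\log Z+\mathrm{KL}\big(p\,\|\prod_ip(x_i\mid x_{\mathrm{pa}_i})\big)$, where $\mathrm{pa}_i$ are the minimizing parent sets. So in *every* variable order, $p$ is within divergence $\varepsilon W$ of a Bayesian network with in-degree below $k_0$.

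Attractive factors are essentially the only ones for which the bounds converge uniformly. A finite set of rational factors, together with all unary factors, is either supermodular for a common total order or has an NP-hard MAP problem [9, 10]. In the second case the linear program is inexact unless P = NP. Theorem 4.3(2), with $\phi'=\phi$, then leaves a gap of $\varepsilon_0W$ at every level.

For binary pairwise models we obtain a rate that is polynomial in the radius of the regions.

**Theorem 5.2.** *Let $\theta(x)=\sum_ih_ix_i-\sum_{ij\in E}J_{ij}|x_i-x_j|$ on $\{0,1\}^n$, with $J_{ij}\ge0$. Suppose $\tau_i\le\Lambda$ and $\sum_jJ_{ij}\le\Lambda$ for all $i$. If every ball of radius $\ell\ge2$ has at most $k$ vertices, then*
$$U_k(\theta)-\Phi_\tau(\theta)=O(\Lambda n\,\ell^{-1/10}),$$
*with an absolute implied constant.*

Section E gives the proof. With maximum degree $\Delta\ge2$, level $\Delta^{O(\varepsilon^{-10})}$ gives error $\varepsilon\Lambda n$.

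### 5.2 Potts Models

For $J_{ij}\ge0$ and arbitrary unary factors, let
$$\theta^{(c)}(x)=\sum_i\theta_i(x_i)-c\sum_{ij\in E}J_{ij}\mathbf 1[x_i\ne x_j].$$

**Corollary 5.3.** *For all weights and all $k\ge k_0$, with $W$ the size of $\theta^{(2)}$,*
$$U_k(\theta^{(2)})-\varepsilon W\le\Phi_\tau(\theta^{(1)})\le U_k(\theta^{(1)}).$$
*If $\theta^{(2)}$ is replaced by $\theta^{(c)}$ with $0<c<2-2/d$, then for small $\varepsilon$ the first inequality fails on some model at every level.*

The proof is in Section D. The same convex program thus gives both an upper and a lower bound, for a model whose MAP problem is NP-hard when $d\ge3$.

## 6 Conclusion

With regions of bounded size, decomposition bounds for any power sum have the same worst-case guarantees as dual decomposition for MAP. A rounding theorem for MAP that allows arbitrary unary factors therefore applies at once to partition functions and marginal MAP. The levels in our proofs are far larger than those used in practice, and our error term does not allow infinite penalties. It remains open whether a level polynomial in $1/\varepsilon$ suffices, and whether the dependence on the factor strengths can be removed.

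---

# Supplement

We write $\mathrm{TV}$ for total variation distance, and use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

## A Dual Representation and Noise

**Proof of Proposition 2.1.** Apply (1) to each term of (2). The sum becomes a maximum over unrelated distributions $b_R$. Its objective is affine in $(\delta,w)$, and concave and continuous in $b$ on a compact convex set. By the minimax theorem we may exchange the infimum and the maximum.

The infimum over $\delta$ is $-\infty$ unless $b\in\mathbb L_k$, in which case the shifts cancel. The infimum over $w$ places each $\tau_i$ on the smallest conditional entropy. This gives the formula.

Finally, take the marginals of a maximizer in (1). Conditioning on fewer variables can only increase entropy, so their value is at least $\Phi_\tau(\theta)$. ∎

**Proof of Lemma 4.1.** Let $g(a)$, $a\in\mathcal X$, be independent Gumbel variables with mean $0$ and variance $\pi^2/6$. The maximum of $g(a)+\log p(a)$ has mean $0$, and its maximizer has law $p$. Hence every coupling with $x\sim p$ has $\mathbb E g(x)\le H(p)$, with equality when $x$ is the maximizer.

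Obtain $g'$ by clipping each $g(a)$ to $[-c,c]$, where $c=2d/\eta$, and rounding toward zero to a multiple of $\eta/4$. Since $(|z|-c)_+\le z^2/(4c)$,
$$\mathbb E\|g-g'\|_\infty\le \frac d{2c}+\frac\eta4=\frac\eta2 .$$
Let $G$ be the law of $\gamma=g'-\eta/2$. Every coupling of $x$ with $\gamma$ extends to a coupling with $g$, and then $\mathbb Eg(x)-\eta\le\mathbb E\gamma(x)\le\mathbb Eg(x)$. Both claims follow. ∎

## B Proof of Theorem 4.2

### B.1 The First Inequality

Fix $X$ and let $x_i=X_i(\gamma_{1:i})$. Given $\gamma_{1:i-1}$, the noise $\gamma_i$ has law $G_i$ and $x_{1:i-1}$ is determined. Lemma 4.1 gives
$$\tau_i\mathbb E\gamma_i(x_i)\le\tau_iH(x_i\mid\gamma_{1:i-1})\le\tau_iH(x_i\mid x_{1:i-1}).$$
Therefore
$$\theta^\sharp(X)\le\mathbb E\theta(x)+\sum_i\tau_iH(x_i\mid x_{1:i-1})\le\Phi_\tau(\theta).\tag{5}$$

By Proposition 2.1, it remains to construct $q$ from a given $b\in\mathbb L_k$. If $W=0$ there is no noise and $q=b$ works, so assume $W>0$.

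### B.2 Attaching Noise to Beliefs

For a map $P$ from $V$ to subsets of $V$, write $P(C)=\bigcup_{j\in C}P(j)$. Suppose $j\in P(j)$ and $|P(j)|\le k$ for all $j$, and put $\mathrm{pa}_j=P(j)_{<j}$.

If $\tau_j>0$, then for each value of $x_{\mathrm{pa}_j}$ take the optimal coupling in Lemma 4.1 between $b(x_j\mid x_{\mathrm{pa}_j})$ and $G$. These couplings define a kernel that draws $\gamma_j$ given $(x_j,x_{\mathrm{pa}_j})$. If $\tau_j=0$, set $\gamma_j=0$. Conditional laws on null events are chosen arbitrarily.

Whenever $|P(C)|\le k$, draw $x_{P(C)}$ from $b_{P(C)}$, and then draw the $\gamma_j$, $j\in C$, independently from their kernels. These joint laws agree under inclusion of the sets $C$, so we denote them all by $\rho$. Under $\rho$, each $\gamma_j$ has law $G_j$ and is independent of $x_{\mathrm{pa}_j}$. Moreover,
$$\langle\theta,b\rangle+\sum_j\tau_j\mathbb E_\rho\gamma_j(x_j)\ \ge\ \mathrm{Val}(b)-\eta\sum_j\tau_j.\tag{6}$$

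**Lemma B.1.** *For $j\in C$, let $Y_j=(x_{P(C)_{<j}},\gamma_{C_{<j}})$. Under $\rho$,*
$$I(\gamma_j;Y_j)\le H(x_j\mid x_{P(j)_{<j}})-H(x_j\mid x_{P(C)_{<j}}).\tag{7}$$
*Let $D(C)$ be the sum of the right side over $j\in C$. Then, for every $i\in C$,*
$$\mathrm{KL}\Big(\rho(\gamma_C)\,\Big\|\prod_{j\in C}G_j\Big)\le D(C),\qquad I(x_i;\gamma_{C_{>i}}\mid\gamma_{C_{\le i}})\le D(C).\tag{8}$$

*Proof.* The vector $x_{\mathrm{pa}_j}$ is part of $Y_j$ and is independent of $\gamma_j$. Given $(x_j,x_{\mathrm{pa}_j})$, the noise $\gamma_j$ is independent of $Y_j$. Hence
$$I(\gamma_j;Y_j)=I(\gamma_j;Y_j\mid x_{\mathrm{pa}_j})\le I(x_j;Y_j\mid x_{\mathrm{pa}_j}).$$
The noise $\gamma_{C_{<j}}$ is generated from $x_{P(C)_{<j}}$ alone, so $H(x_j\mid Y_j)=H(x_j\mid x_{P(C)_{<j}})$. This proves (7).

By the chain rule, the two quantities in (8) equal
$$\sum_{j\in C}I(\gamma_j;\gamma_{C_{<j}})\qquad\text{and}\qquad\sum_{j\in C_{>i}}I(\gamma_j;x_i\mid\gamma_{C_{<j}}).$$
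Each summand is at most $I(\gamma_j;Y_j)$. ∎

### B.3 Choosing the Sets

We need conditioning sets that gain little information when merged with those of their neighbors. The next lemma supplies them without reference to $b$, which lets us use it twice.

**Lemma B.2.** *Let $\alpha$ be a random nonempty subset of $V$ with $|\alpha|\le m$, and let $T\ge1$ be an integer. There is a random map $S$, independent of $\alpha$, with $i\in S(i)$ and $|S(i)|\le m^{T-1}$, that has the following property. Every function $h(i,C)\in[0,\log d]$, defined for $i\in C$ and $|C|\le m^T$, satisfies*
$$\mathbb E\sum_{i\in\alpha}\big[h(i,S(i))-h(i,S(\alpha))\big]\le\frac{m\log d}{T}.$$

*Proof.* Let $\nu_i=\Pr(i\in\alpha)$, so that $\sum_i\nu_i\le m$. Start from $S_0(i)=\{i\}$. Given $S_t$, draw for each $i$ a fresh copy $\alpha_i$ of $\alpha$ conditioned to contain $i$, and set $S_{t+1}(i)=S_t(\alpha_i)$. If $\nu_i=0$, keep $S_{t+1}(i)=\{i\}$.

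Then $i\in S_t(i)$ and $|S_t(i)|\le m^t$. Also,
$$\mathbb E\sum_{i\in\alpha}\big[h(i,S_t(i))-h(i,S_t(\alpha))\big]=\sum_i\nu_i\,\mathbb E\big[h(i,S_t(i))-h(i,S_{t+1}(i))\big].$$
The sum of the right side over $0\le t<T$ telescopes to at most $m\log d$. Take $S=S_t$ with $t$ uniform in this range. ∎

From now on, let $\alpha$ be a random scope. Each non-unary factor is chosen with probability $\|\theta_\alpha\|/W$, and each singleton $\{i\}$ with probability $\tau_i/W$. Set
$$T_1=\Big\lceil\frac{9r^2\log d}{\varepsilon^2}\Big\rceil,\quad N=r^{T_1},\quad T_2=\Big\lceil\frac{9(M+4r+1)^2N\log d}{\varepsilon^2}\Big\rceil,\quad k_0=N^{T_2}.$$
This $k_0$ has the size stated in the theorem.

Apply Lemma B.2 to $\alpha$ with parameters $(r,T_1)$ to obtain $S$, so that $|S(\alpha)|\le N$. Apply it again to the random set $S(\alpha)$, with parameters $(N,T_2)$, to obtain a map $P$ independent of $(S,\alpha)$. Then $|P(C)|\le k_0$ whenever $|C|\le N$. Define $\rho$ from $P$ as in Section B.2.

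The guarantee for $P$, with $h(j,C)=H_b(x_j\mid x_{C_{<j}})$, gives
$$\mathbb E\,D(S(\alpha))\le\bar D:=\frac{N\log d}{T_2}.\tag{9}$$

Next put $C_i=S(i)_{\le i}$, and for $i\in\alpha$ define
$$I_{\alpha,i}=I_\rho(x_i;\gamma_{S(\alpha)}\mid\gamma_{C_i}).$$
Let $h'(i,C)=H_\rho(x_i\mid\gamma_{C_{\le i}})$. The chain rule and the second bound in (8) give
$$I_{\alpha,i}\le h'(i,S(i))-h'(i,S(\alpha))+D(S(\alpha)).$$
The function $h'$ depends on $P$ but not on $(S,\alpha)$. We may therefore condition on $P$ and apply the guarantee for $S$. Together with (9), this yields
$$\mathbb E\sum_{i\in\alpha}I_{\alpha,i}\le\frac{r\log d}{T_1}+r\bar D.\tag{10}$$

### B.4 Constructing the Feasible Point

Fix $S$ and $P$. Write $\mathbb E_\gamma$ for expectation under independent noise. Let $t_\alpha$ be the total variation distance between $\rho(\gamma_{S(\alpha)})$ and the product law. By (8), $t_\alpha\le\sqrt{D(S(\alpha))}$.

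**Singleton beliefs.** Draw $(x_i,\gamma_{C_i})$ from $\rho$. Couple $\gamma_{C_i}$ maximally to a vector $\gamma'_{C_i}$ with the product law, and let $q_i$ be the conditional law of $x_i$ given $\gamma'_{C_i}$.

This kernel uses only noise with index at most $i$, and $\mathbb E_\gamma q_i=b_i$. The unary factor $\theta_i$ thus contributes exactly $\langle\theta_i,b_i\rangle$ to (3). The two noise vectors differ with probability at most $t_\alpha$ for every scope $\alpha\ni i$. In particular,
$$\mathbb E_\gamma\langle\gamma_i,q_i\rangle\ge\mathbb E_\rho\gamma_i(x_i)-Mt_{\{i\}}.\tag{11}$$

Let $\tilde q_i=\rho(x_i\mid\gamma_{C_i})$. Feeding independent noise to either $q_i$ or $\tilde q_i$ produces a joint law within distance $t_\alpha$ of $\rho(x_i,\gamma_{C_i})$. Hence
$$\mathbb E_\gamma\mathrm{TV}(q_i,\tilde q_i)\le2t_\alpha.\tag{12}$$

**Factor beliefs.** Let $\tilde q_\alpha=\rho(x_\alpha\mid\gamma_{S(\alpha)})$, with marginals $\tilde q_{\alpha,i}$. Changing the law of the noise gives
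$$\mathbb E_\gamma\langle\theta_\alpha,\tilde q_\alpha\rangle\ge\langle\theta_\alpha,b_\alpha\rangle-\|\theta_\alpha\|t_\alpha .$$
Since $\mathbb E_\rho\mathrm{KL}(\tilde q_{\alpha,i}\|\tilde q_i)=I_{\alpha,i}$, we have $\mathbb E_\rho\mathrm{TV}(\tilde q_{\alpha,i},\tilde q_i)\le\sqrt{I_{\alpha,i}}$. Change the law of the noise again and use (12) to obtain
$$\mathbb E_\gamma\mathrm{TV}(\tilde q_{\alpha,i},q_i)\le\sqrt{I_{\alpha,i}}+3t_\alpha .$$

For each $\gamma$, draw $x_\alpha$ from $\tilde q_\alpha$ and pass each coordinate through a maximal coupling from $\tilde q_{\alpha,i}$ to $q_i$. The resulting law $q_\alpha$ has exactly the marginals $q_i$, so $q$ is feasible. The sample changes with probability at most $\sum_i\mathrm{TV}(\tilde q_{\alpha,i},q_i)$. Therefore
$$\mathbb E_\gamma\langle\theta_\alpha,q_\alpha\rangle\ge\langle\theta_\alpha,b_\alpha\rangle-\|\theta_\alpha\|\Big[(3r+1)t_\alpha+\sum_{i\in\alpha}\sqrt{I_{\alpha,i}}\Big].\tag{13}$$

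**Total loss.** By (6), (11) and (13), the value of $q$ falls short of $\mathrm{Val}(b)$ by at most $W$ times
$$\eta+\mathbb E_\alpha\Big[(M+3r+1)t_\alpha+\sum_{i\in\alpha}\sqrt{I_{\alpha,i}}\Big].$$
Average over $S$ and $P$. By Cauchy–Schwarz, (9) and (10), the average is at most
$$\eta+r\sqrt{\frac{\log d}{T_1}}+(M+4r+1)\sqrt{\bar D}\ \le\ \frac\varepsilon3+\frac\varepsilon3+\frac\varepsilon3 .$$
Some realization of $(S,P)$ therefore loses at most $\varepsilon W$. ∎

## C Proof of Theorem 4.3

### C.1 Part (1)

If $(\theta,\theta')$ is a $\Gamma$-instance, so is the pair of unfolded models. Their unary factors agree, and each other pair of factors is scaled by the same probability. Roundability and Theorem 4.2 give
$$U_k(\theta)\le\mathrm{LP}(\theta^\sharp)+\varepsilon W\le\max(\theta')^\sharp+\varepsilon W\le\Phi_\tau(\theta')+\varepsilon W.$$

### C.2 Part (2)

Take a $\Gamma$-instance $(\psi,\psi')$ with $\mathrm{LP}(\psi)=\max\psi'+5\kappa$, where $\kappa>0$, and let $q$ attain $\mathrm{LP}(\psi)$. Suppose the instance has $n_0$ variables and $m_0\ge1$ pairs of non-unary factors, and that all its factors are bounded by $K$ in absolute value. Choose an integer $\beta\ge1$ with
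$$\frac{\beta\kappa^2}{2m_0K^2}\ge n_0\log d+1,\qquad\beta\kappa\ge n_0\log d .$$
Put $\lambda=\kappa/(5K(n_0+m_0))$, which lies in $(0,1)$. Given $k$, choose $\ell\ge1$ so large that $\xi=k^2(1-\lambda)^\ell$ satisfies $2\cdot4^k\xi\le\lambda d^{-k}$.

**A random instance.** Make $m$ copies of each variable $i$, each with unary factor $\beta\psi_i$. For each $\alpha$, add $\beta m$ copies of $(\psi_\alpha,\psi'_\alpha)$, each placed on independent uniform copies of its variables. Call the result $(\theta,\theta')$.

For a fixed assignment $x$, the mean of $\theta'(x)$ is $\beta m$ times an average of values of $\psi'$. By Hoeffding's inequality, $\theta'(x)$ exceeds $\beta m(\max\psi'+\kappa)$ with probability at most $\exp(-\beta m\kappa^2/(2m_0K^2))$. A union bound over the $d^{n_0m}$ assignments leaves failure probability at most $e^{-m}$.

In the factor graph, the expected number of cycles through $t$ factors is at most $(\beta m_0m)^t(n_0m)^tm^{-2t}$, which does not depend on $m$. For large $m$, we can thus fix an outcome in which the union bound succeeds, and delete $o(m)$ factors so that every cycle has more than $k^2\ell$ factors. For $\tau\in[0,1]^n$, equation (1) now gives
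$$\Phi_\tau(\theta')\le\max\theta'+n_0m\log d\le\beta m(\max\psi'+2\kappa)+o(m).\tag{14}$$

**Nearly consistent beliefs.** For a region $R$, let $F_R$ consist of $R$ and all paths through at most $\ell$ factors that join two members of $R$. Each pair has at most one such path. So $F_R$ has at most $k^2\ell$ factors and is a forest.

Delete each factor of $F_R$ independently with probability $\lambda$. On the remaining forest, take the tree-structured law in which each variable has law $q_i$, and the neighbors of each factor follow the corresponding marginal of $q_\alpha$. Let $p_R$ be the law of $x_R$, averaged over the deletions.

For $S\subseteq R$, the law of $x_S$ given the deletions depends only on the surviving paths between members of $S$. With common deletions, these paths are the same in $F_S$ and $F_R$ unless one with more than $\ell$ factors survives. Thus the $S$-marginal of $p_R$ is within distance $\xi$ of $p_S$. Also $p_i=q_i$, and $\|p_\alpha-q_\alpha\|_1\le2\lambda$ on the scope of each factor.

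**Exactly consistent beliefs.** Fix a state $a\in\mathcal X$. Every function on $\mathcal X^R$ decomposes as $f=\sum_{S\subseteq R}f_S$, where
$$f_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T,a_{R\setminus T}).$$
Define $\hat p_R(f)=\sum_S\mathbb E_{p_S}f_S$, where the term for $S=\emptyset$ is the constant $f_\emptyset$.

If $f$ depends only on $x_{R'}$ with $R'\subseteq R$, then $f_S$ vanishes unless $S\subseteq R'$, and the other terms are the same when computed in $R'$. So the $\hat p_R$ are consistent signed measures of mass one. Taking $f$ to be the indicator of a point, for which $|f_S|\le2^k$, shows that
$$|\hat p_R(x_R)-p_R(x_R)|\le2\cdot4^k\xi\le\lambda d^{-k}.$$
Hence $b_R=(1-\lambda)\hat p_R+\lambda\cdot\mathrm{uniform}$ defines a point of $\mathbb L_k$, with $\|b_R-p_R\|_1\le3\lambda$.

Entropies are nonnegative, so
$$U_k(\theta)\ge\langle\theta,b\rangle\ge\beta m\big(\mathrm{LP}(\psi)-5\lambda K(n_0+m_0)\big)-o(m)=\beta m(\max\psi'+4\kappa)-o(m).$$
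With (14), this gives $U_k(\theta)-\Phi_\tau(\theta')>\beta m\kappa$ for large $m$. Since $W\le\beta m(n_0+2Km_0)$, we may take $\varepsilon_0=\kappa/(n_0+2Km_0)$, which does not depend on $k$. ∎

## D Proofs of Corollaries 5.1 and 5.3

**Proof of Corollary 5.1.** Among joint laws with given one-dimensional marginals, the coupling through a common quantile maximizes the mean of every supermodular function [21]. Rounding each $q_i$ at a common uniform quantile $s$ therefore gives an assignment whose expected value is at least the value of $q$. So the pairs $(\phi,\phi)$ with $\phi$ supermodular form a roundable set, and Theorem 4.3 gives the first claim.

For decoding, take the point $q$ supplied by Theorem 4.2 and round it at quantile $s$ to an assignment $X^s$. Then
$$\mathbb E_s\theta^\sharp(X^s)\ge\mathrm{Val}(b)-\varepsilon W\ge\max Q-\varepsilon W.$$
For $i\in B$ the noise $\gamma_{1:i}$ is constant, so $q_i=b_i$ and $X_i^s=\hat x_i(s)$. For fixed $s$, the middle term of (5) is then $\mathbb E\theta(\hat x_B(s),x_A)+H(x_A)$. This is at most $Q(\hat x_B(s))$. ∎

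**Proof of Corollary 5.3.** The rounding of Kleinberg and Tardos [8] draws an assignment with $x_i\sim q_i$ and $\Pr(x_i\ne x_j)\le2\,\mathrm{TV}(q_i,q_j)$. Since $\mathrm{TV}(q_i,q_j)\le q_{ij}(x_i\ne x_j)$, we get $\mathrm{LP}(\theta^{(2)})\le\max\theta^{(1)}$. Theorem 4.3(1) gives the first inequality, and Proposition 2.1 gives the second.

For the last claim, use the standard example on the complete graph with $d$ variables and $J_{ij}=1$, in which variable $i$ pays a penalty of $d$ for taking state $i$. A constant assignment pays this penalty, and any other cuts at least $d-1$ edges. So $\max\theta^{(1)}\le-(d-1)$.

Taking $q_i$ uniform on the states other than $i$, with maximal couplings on the edges, gives $\mathrm{LP}(\theta^{(c)})\ge-cd/2$. This exceeds $-(d-1)$ when $c<2-2/d$, and Theorem 4.3(2) applies. ∎

## E Proof of Theorem 5.2

We build cost shifts that depend on nearby noise, and show that each noise term has a bounded total effect on them. Independence is then needed for only one noise term at a time.

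Scale $\theta$ and $\tau$ so that $\Lambda=1$. Let $1/\varepsilon=\lfloor(\ell/2)^{1/10}\rfloor$, $K=\varepsilon^{-2}$ and $T=\varepsilon^{-8}$, so that $2KT\le\ell$. Use Lemma 4.1 with $\eta=\varepsilon$. Under independent noise, write $\mathbb E_i=\mathbb E[\,\cdot\mid\gamma_{1:i}]$ and $\partial_j=\mathbb E_j-\mathbb E_{j-1}$. Put
$$a_i=h_i+\tau_i(\gamma_i(1)-\gamma_i(0)),\qquad c_0=\sum_i\tau_i\mathbb E\gamma_i(0).$$

Let $\sigma(z)$ be $z/\varepsilon$ clipped to $[-1,1]$. Starting from $u_i^0=\mathbf 1[a_i>0]$, iterate
$$g_i^t=\sum_lJ_{il}\,\sigma(u_i^t-u_l^t),\qquad u_i^{t+1}=\mathrm{clip}_{[0,1]}\big(u_i^t+\varepsilon(a_i-\mathbb E_ig_i^t)\big).$$
Set $g_i=K^{-1}\sum_{t<K}g_i^t$ and $v_i=(a_i-\mathbb E_ig_i)_+$. Each $u_i^t$ is a function of $\gamma_{1:i}$. Both $g_i$ and $v_i$ depend only on the noise within distance $K$ of $i$.

**Value under independent noise.** Use the inner product $\langle u,z\rangle=\mathbb E\sum_iu_iz_i$, and let $z_i=\mathbf 1[v_i>0]$. The projection inequality gives
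$$2\varepsilon\langle a-g^t,z-u^{t+1}\rangle\le\|z-u^t\|^2-\|z-u^{t+1}\|^2-\|u^{t+1}-u^t\|^2 .$$
Here $\mathbb E_i$ was dropped because $z_i-u_i^{t+1}$ is a function of $\gamma_{1:i}$. Since $|g_i^t|\le1$, it follows that
$$\langle a-g^t,z\rangle\le\langle a,u^{t+1}\rangle-\langle g^t,u^t\rangle+\frac{\varepsilon n}2+\frac{\|z-u^t\|^2-\|z-u^{t+1}\|^2}{2\varepsilon}.$$
We average this over $t<K$ and use three facts:

- By the choice of $u^0$, we have $\langle a,u^K\rangle\le\langle a,u^0\rangle$.
- Since $y\sigma(y)\ge|y|-\varepsilon$, we have $\langle g^t,u^t\rangle\ge\mathbb E\sum_{il\in E}J_{il}|u_i^t-u_l^t|-\varepsilon n/2$.
- Thresholding $u^t$ at a uniform level and applying (5) gives $c_0+\langle a,u^t\rangle-\mathbb E\sum_{il\in E}J_{il}|u_i^t-u_l^t|\le\Phi_\tau(\theta)$.

The result is
$$c_0+\sum_i\mathbb Ev_i\le\Phi_\tau(\theta)+2\varepsilon n.\tag{15}$$

**Effect of one noise term.** Fix $\gamma_{1:j-1}$ and two values of $\gamma_j$, and use the same later noise in both cases. Let $e^t$ be the resulting difference in $u^t$. Then $e_i^t=0$ for $i<j$, and $a_j$ changes by at most $16/\varepsilon$.

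The change in $\sigma(u_i^t-u_l^t)$ is $s_{il}(e_i^t-e_l^t)$ for some $s_{il}=s_{li}\in[0,1/\varepsilon]$. Because $\varepsilon\sum_lJ_{il}s_{il}\le1$, for $i\ge j$ we have
$$|e_i^{t+1}|\le\mathbb E_i\Big[\Big(1-\varepsilon\sum_lJ_{il}s_{il}\Big)|e_i^t|+\varepsilon\sum_lJ_{il}s_{il}|e_l^t|\Big]+16\cdot\mathbf 1[i=j].$$
Sum over $i$ and average over the later noise. By the symmetry of $J_{il}s_{il}$, the mean of $\sum_i|e_i^t|$ grows by at most $16$ per step. It starts at most $1$, so it is at most $17K$ throughout.

The mean total absolute change in the $g_i$ is then at most $34K/\varepsilon$. Hence, for every value of the noise,
$$\sum_i|\partial_jg_i|\le34\varepsilon^{-3},\qquad\sum_i|\partial_jv_i|\le50\varepsilon^{-3}.\tag{16}$$

**Value under beliefs.** Take $b\in\mathbb L_k$. For $0\le t<T$, define $\rho$ as in Section B.2, with $P(j)$ the ball of radius $2Kt$ about $j$. Define $Y_j$ with $C$ the ball of radius $2K$ about $j$. Then $P(C)$ is the ball of radius $2K(t+1)\le\ell$. The right side of (7) telescopes in $t$, so we can fix $t$ with $\sum_jI(\gamma_j;Y_j)\le n/T$.

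Using $|\sigma|\le1$ on each edge gives
$$\theta(x)+\sum_i\tau_i\gamma_i(x_i)\le\sum_i\tau_i\gamma_i(0)+\sum_i(a_i-g_i)x_i .$$
At each vertex,
$$(a_i-g_i)x_i\le v_i-x_i(g_i-\mathbb E_ig_i)=\mathbb Ev_i+\sum_j\partial_jv_i-\sum_{j>i}x_i\,\partial_jg_i .$$
Each edge or vertex inequality involves only a ball of radius $K$, so we may take its expectation under $\rho$. Summing and using (6), we obtain
$$\mathrm{Val}(b)-\varepsilon n\le c_0+\sum_i\mathbb Ev_i+\sum_j\mathbb E_\rho\Psi_j,\qquad\Psi_j=\sum_i\partial_jv_i-\sum_{i<j}x_i\,\partial_jg_i .$$

Only vertices within distance $K$ of $j$ contribute to $\Psi_j$, so it is a function of $(\gamma_j,Y_j)$. For each fixed $Y_j$ it has mean zero under $\gamma_j\sim G_j$. By (16), $|\Psi_j|\le84\varepsilon^{-3}$. Pinsker's inequality and Cauchy–Schwarz now give
$$\sum_j\mathbb E_\rho\Psi_j\le168\,\varepsilon^{-3}\sum_j\sqrt{I(\gamma_j;Y_j)}\le168\,\varepsilon n .$$
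With (15), this shows $\mathrm{Val}(b)\le\Phi_\tau(\theta)+171\varepsilon n$. Since $\varepsilon=O(\ell^{-1/10})$, the theorem follows from Proposition 2.1. ∎
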